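\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\re{\mathbb{R}}
\def\be{\mathbb{B}}
\def\err{\mathcal{E}}

\begin{document}

\begin{center}
{\large\bf A SHARP LOWER BOUND FOR CONVEX RESIDUAL CRITERIA\\[2pt]
IN THE ACCELERATED FAILURE TIME MODEL\\[2pt]
WITH PARTLY INTERVAL-CENSORED DATA}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Choi, Choi and Bandyopadhyay (2025) fit the accelerated failure time model to partly interval-censored data by minimizing a convex function of the residual intervals. This paper determines the best rate that a criterion of that kind can achieve when exact observations are rare. The criterion may be any convex, permutation-invariant function of the $n$ residual intervals that does not otherwise involve the covariates, and it is judged by its worst minimizer. We consider a two-arm model with unknown error and examination laws, any fixed number of examinations equally spaced on the log scale, and probability $p$ of an exact observation. When $p+1/n$ is below a constant, the minimax rate over all such criteria is $(1+np)^{-1/2}$. This rate is attained by discarding every censored subject. A nonconvex rank criterion attains $n^{-1/2}$ in the same model. When there are no exact observations, every sequence of convex residual criteria is inconsistent at some fixed law with a smooth error density. The lower bound holds in finite samples, and the criterion need not be additive, pairwise or differentiable.
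\end{quotation}

\section{Introduction}

In a study with scheduled examinations, most failure times are located only between two visits, while a few may be recorded exactly. Such data are called partly interval-censored (PIC). The exact records can be scarce. They make up 52 of the 855 observations in the colorectal cancer trial analyzed by Choi, Choi and Bandyopadhyay (2025). It therefore matters whether a regression method draws its precision from the whole sample or only from the exact part.

We study this question for the accelerated failure time (AFT) model
\begin{equation}\label{aft}
\log T_i=\beta X_i+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
in which the distribution $F$ of the errors is unknown. For complete data, Jaeckel (1972) obtained rank estimators by minimizing a convex dispersion of the residuals. The Gehan loss plays this role under right-censoring (Fygenson and Ritov, 1994; Jin et al., 2003). Its convexity makes it a common starting point for rank procedures that are harder to compute (Satten et al., 2026). For PIC data, Gao, Zeng and Lin (2017) estimate $F$ along with $\beta$. Choi, Choi and Bandyopadhyay (2025) avoid that step by extending the Gehan loss to residual intervals, and Seon et al.\ (2026) develop a penalized version. Choi, Choi and Bandyopadhyay close with two questions: how to improve efficiency, and how to treat Case-1 and Case-2 data, which contain no exact times.

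The closest work on the limits of convexity concerns losses that are sums over subjects. For uncensored linear regression, Feng et al.\ (2024) find the smallest asymptotic variance of a convex M-estimator and show that nothing is lost when the errors are log-concave. Case-1 regression is a binary choice model. There, a misspecified convex loss recovers the direction of the coefficients if the covariates have a linear conditional mean given the index, and it can fail otherwise (Ruud, 1983; Li and Duan, 1989; Chang, Park and Yan, 2025). Root-$n$ estimators that do not need this condition include the maximum rank correlation estimator (Han, 1987; Sherman, 1993; Abrevaya, 1999) and the score estimators of Groeneboom and Hendrickx (2018). They are not defined by convex programs. These results leave open whether a convex criterion that compares many residuals at once could adapt to $F$ and do as well. We know of no earlier lower bound for that class.

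In this article we show that it cannot. In a two-arm model with a small probability $p$ of exact observation, the best worst-case error of a convex, permutation-invariant function of the residual intervals has order $(1+np)^{-1/2}$. A rank correlation criterion, which is also a function of the residual intervals alone, has error $O(n^{-1/2})$. Convexity thus costs a factor of at least order $1/p$ in sample size when $np\ge1$, and it costs consistency when $p=0$. With one examination, this occurs for log-concave errors arbitrarily close to normal. Hence neither question above has a general solution within the class of criteria to which the Gehan loss belongs.

Section~\ref{s:moti} explains the obstruction through a small example. Section~\ref{s:main} defines the class of criteria and states the results, and Section~\ref{s:conc} discusses their scope. Full proofs appear in the Supplementary Material that follows.

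\section{Motivation}\label{s:moti}

Suppose that four subjects are each examined once, and that their residuals are $\{1+,2-,3+,4-\}$. A plus sign marks right-censoring and a minus sign marks left-censoring. Only the pair $(2-,3+)$ has a known order, and the Gehan loss is its gap, namely $1$. Now apply an increasing map that produces $\{1+,2-,2.5+,4-\}$. Because $F$ is unknown, the new configuration is as plausible as the old one, but the loss has been halved. If the covariate singles out the third subject, the loss responds by moving $\beta$.

Heuristically, then, a reliable criterion must be nearly constant under common deformations $r_i\mapsto r_i+s\pi(r_i)$ of the censored residuals. The function $\pi$ represents the conditional mean of the covariate given the residual examination time. Exact observations restrict these deformations, but they cannot detect one with $|s|$ much smaller than $(np)^{-1/2}$.

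Each deformation traces a line in $\re^n$, and lines through different configurations are typically skew. For a three-dimensional picture, take the lines
$$
s\mapsto\bigl(s,\ a_1,\ (1+s)a_2\bigr),\qquad |s|<1/2 .
$$
Here $a_1$ describes residuals in a region where $\pi'=0$, and $a_2$ describes residuals in a region where $\pi'=1$. If a differentiable convex function is constant on each line, its gradient is also constant on each line. The chain rule, however, makes its third partial derivative proportional to $1/(1+s)$. The function therefore cannot depend on $a_2$.

Our proof makes this conflict quantitative. Permutation invariance prevents an accurate criterion from ignoring either region. A covering argument in the $(a_1,a_2)$-plane takes the place of differentiability.

\section{Main Results}\label{s:main}

\subsection{Residual criteria for PIC data}

Let $\Delta=1$ indicate that $T$ is observed exactly, in which case we put $U=V=T$. A subject with $\Delta=0$ is examined at times $W_1<\cdots<W_K$. With $W_0=0$ and $W_{K+1}=\infty$, we then observe the interval $(U,V]=(W_{j-1},W_j]$ that contains $T$. The data are $n$ independent copies of $(U,V,\Delta,X)$. The residual intervals have endpoints
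$$
u_i(\beta)=\log U_i-\beta X_i,\qquad v_i(\beta)=\log V_i-\beta X_i .
$$

A \emph{residual criterion} is a real-valued Borel function $D_n$ of the $n$ pairs $(u_i,v_i)$ that is invariant under permutations of the subjects. We call it \emph{convex} if
\begin{equation}\label{convex}
(t_1,\ldots,t_n)\mapsto D_n\{(u_1+t_1,v_1+t_1),\ldots,(u_n+t_n,v_n+t_n)\}
\end{equation}
is convex on $\re^n$ for every choice of the pairs. Equivalently, the objective function is convex in $\beta$ whatever the values of the covariates. The criterion may depend arbitrarily on $n$, $p$ and $K$, on the censoring types, and on the interval lengths $v_i-u_i$.

Up to a constant factor, the loss of Choi, Choi and Bandyopadhyay (2025) is
\begin{equation}\label{gehan}
D_n^{\rm G}=\sum_{i=1}^n\sum_{j=1}^n(u_j-v_i)_+ ,
\end{equation}
which is a convex residual criterion. Other examples are its versions with nonnegative weights based on censoring types or interval lengths, and the negative log-likelihood of a positive log-concave working density.

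We minimize over $\be=[-2,2]$ and measure the error of a criterion by
$$
\err(D_n)=\sup\bigl\{|\beta-\beta_0|:\ \beta\text{ minimizes }D_n\{(u_i(\beta),v_i(\beta))_{i\le n}\}\text{ over }\be\bigr\},
$$
where $\beta_0$ is the true coefficient. This is the usual error when the minimizer is unique. A convention on ties is necessary, since every estimator minimizes a constant criterion.

Two particular criteria will supply upper bounds:
\begin{align}
D_n^{\rm ex}&=\sum_{i,j}I(u_i=v_i,\ u_j=v_j)\,(u_j-v_i)_+,\label{exact}\\
D_n^{\rm rc}&=\sum_{i,j}I\{u_i=-\infty,\ v_j=\infty,\ v_i+3(K-1)<u_j\}.\label{rc}
\end{align}
The first is the Gehan loss of the exact observations alone. It is convex, and for two arms it gives the estimator of Hodges and Lehmann (1963). The second is a rank correlation criterion in the sense of Han (1987), with an offset that matches the schedule in (C4) below. For $K=1$ it counts the ordered censored pairs whose gaps are summed in \eqref{gehan}. It is not convex.

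\subsection{Lower and upper bounds}

For $K\ge1$, $M\ge1$ and $0\le p\le1/2$, let $\mathcal P(K,M,p)$ be the set of laws that satisfy \eqref{aft} and the following conditions.
\begin{description}
\item[](C1) $X\in\{0,1\}$, $|\beta_0|\le1$, and $\varepsilon$ is independent of $(X,\Delta,W_1,\ldots,W_K)$.
\item[](C2) The error has a density that is at least $1/M$ on $[-1,3K]$.
\item[](C3) $P(\Delta=1,X=0)=P(\Delta=1,X=1)=p/2$.
\item[](C4) Given $\Delta=0$, we have $\log W_m=\beta_0X+C+3(m-1)$ for $m=1,\ldots,K$. The conditional joint density of $(C,X)$ is at most $M$ everywhere, and at least $1/M$ on $[-1/2,1/2]\times\{0,1\}$.
\end{description}

Condition (C1) describes a two-arm study with noninformative examinations. By (C2) and (C4), the residual examination times of the two arms overlap in a region where failures occur, so the censored subjects identify $\beta_0$ on their own. Condition (C3) gives $P(\Delta=1\mid X)\ge p/2$. The narrowness of this model strengthens the lower bound, which carries over to every larger model.

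\begin{theorem}\label{thm1}
Fix $K\ge1$. There are constants $\kappa\in(0,1/2)$ and $M_0$, a finite union $\Theta$ of Euclidean boxes with uniform distribution $\Pi$, and laws $P_{\theta,p}\in\mathcal P(K,M_0,p)$, $\theta\in\Theta$, with the following property. Whenever $p+1/n\le\kappa^2$, every convex residual criterion satisfies
\begin{equation}\label{lower}
\int_\Theta P_{\theta,p}\Bigl\{\err(D_n)\ge\frac{\kappa}{\sqrt{1+np}}\Bigr\}\,d\Pi(\theta)\ \ge\ \kappa .
\end{equation}
The laws $P_{\theta,p}$ do not depend on $n$ or $D_n$. Their error densities do not depend on $p$, are positive and infinitely differentiable, and have finite Fisher information.

For $K=1$, the error densities can all be taken log-concave and within any prescribed total variation distance of $N(0,1)$. The constant $\kappa$ then depends on that distance.
\end{theorem}

\begin{theorem}\label{thm2}
There is a constant $A_{K,M}$ such that, for all $n\ge2$, $0\le p\le1/2$ and $P\in\mathcal P(K,M,p)$,
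$$
E_P\,\err(D_n^{\rm ex})\le\frac{A_{K,M}}{\sqrt{1+np}},\qquad
E_P\,\err(D_n^{\rm rc})\le\frac{A_{K,M}}{\sqrt n}.
$$
\end{theorem}

Theorem~\ref{thm1} is the main result. Theorem~\ref{thm2} restates classical rates in the uniform form needed for comparison. Its first bound shows that the rate in \eqref{lower} is sharp. Its second bound shows that the loss is caused by convexity, since $D_n^{\rm rc}$ meets every other requirement on the criterion.

\subsection{Consequences for efficiency and for Case-1 and Case-2 data}

The family in Theorem~\ref{thm1} does not change with $n$. We therefore obtain conclusions at fixed laws, without assuming that the estimator is regular.

\begin{corollary}\label{cor}
With the notation of Theorem~\ref{thm1}, the following statements hold.
\begin{enumerate}
\item[(i)] If $M\ge M_0$ and $p+1/n\le\kappa^2$, then
$$
\frac{\kappa^2}{\sqrt{1+np}}\le\inf_{D_n}\ \sup_{P\in\mathcal P(K,M,p)}E_P\,\err(D_n)\le\frac{A_{K,M}}{\sqrt{1+np}},
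$$
where the infimum is over convex residual criteria.
\item[(ii)] Let $p=0$. For any sequence of convex residual criteria, $\err(D_n)$ fails to converge to zero in $P_{\theta,0}$-probability on a set of $\theta$ of $\Pi$-measure at least $\kappa$.
\item[(iii)] Fix $0<p<\kappa^2$ and a sequence of convex residual criteria. Suppose that, under each $P_{\theta,p}$, every measurable choice of minimizers satisfies $n^{1/2}(\hat\beta-\beta_0)\to N(0,\sigma_\theta^2)$ in distribution. Then $\int\sigma_\theta^2\,d\Pi(\theta)\ge\kappa^3/p$.
\end{enumerate}
\end{corollary}

By part (i), the censored subjects improve the worst-case error of convex residual criteria by at most a constant factor. Part (ii), with $K=1$ and $K=2$, rules out a generally consistent criterion of this kind for Case-1 and Case-2 data. Part (iii) applies in particular to \eqref{gehan}. If the Gehan estimator is asymptotically normal around $\beta_0$ throughout the family, its average asymptotic variance is at least $\kappa^3/p$.

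\section{Conclusions}\label{s:conc}

Under right-censoring, a single convex residual criterion gives an estimator that needs neither a starting value nor an estimate of $F$. Under partial interval-censoring with few exact times, the same convenience limits the worst-case effective sample size to the order of the number of exact observations. Changing the loss, or comparing more than two subjects at a time, does not remove the limit.

The theorem does not cover criteria that use the covariates other than through the residuals. Nor does it cover procedures that build a criterion from a pilot estimate, such as the iterated log-rank estimator of Choi, Choi and Bandyopadhyay (2025). Some exclusion of this sort is unavoidable, because any estimator $\tilde\beta$ minimizes the convex function $|\beta-\tilde\beta|$.

The bound concerns the worst case, so a convex criterion can still do well for a favorable design. The constant $\kappa$ comes from a compactness argument and gives no numerical efficiency for a given trial. For $K\ge2$ our baseline error density is specially constructed. We do not know whether it can be replaced by the normal density, or whether the bound extends to monotone estimating functions that are not gradients.

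\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm1}}

We use two familiar devices: Le Cam's comparison of nearby experiments, and the ordering of the subgradients of a symmetric convex function (Marshall, Olkin and Arnold, 2011). The idea that the geometry of level sets can rule out any convex representation goes back to de Finetti (1949); see also Kannai (1977).

\subsection{The baseline error density}

Let $f_*$ be a positive $C^\infty$ density with finite Fisher information for location. For $|c|\le1$, the points $c,c+3,\ldots,c+3(K-1)$ cut the line into $K+1$ intervals. Let $q_1(c),\ldots,q_{K+1}(c)$ be their probabilities under $f_*$, from left to right. Write $f_m(c)=f_*\{c+3(m-1)\}$ for $1\le m\le K$, and $f_0=f_{K+1}=0$, so that $q_j'=f_j-f_{j-1}$. Put $I_1=(-1/2,-1/4)$ and $I_2=(1/4,1/2)$.

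\begin{lemma}\label{lem1}
One can choose $f_*$ and $\phi_l\in C_c^\infty(I_l)$, $l=1,2$, so that the functions $\dot G_{lj}(t)=\int_{-1}^tq_j\phi_l$ have compact support in $I_l$ and the following holds. If $\psi_1,\ldots,\psi_{K+1}$ are nondecreasing real functions on $(-1,1)$, not all identically zero, and $\sum_jq_j\psi_j=0$ almost everywhere, then
$$
\sum_j\int\psi_j\dot G_{lj}>0,\qquad l=1,2 .
$$
For $K=1$, any $f_*$ as above may be used.
\end{lemma}

\begin{proof}
For $K=1$, take any nonzero $B_l\ge0$ in $C_c^\infty(I_l)$.

For $K\ge2$, let $\iota>0$ be a small number that depends only on $K$. In each $I_l$ choose disjoint nondegenerate closed intervals $I_{l1},\ldots,I_{lK}$ whose union has diameter at most $\iota$. Let $\mu=1/(12K)$. Choose $f_*$ between $\mu$ and $2\mu$ on $[-1,3K-2]$, with mass at least $1/4$ on each side of that interval, and such that
$$
f_{m'}=\mu\{1+I(m'=m)\}\quad\text{on }I_{lm},\qquad 1\le m,m'\le K .
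$$
Then $q_j\ge3\mu$ and $|q_j'|\le2\mu$. Take a smooth $B_l\ge0$ that is supported in the interior of $\bigcup_mI_{lm}$ and is positive somewhere in each $I_{lm}$.

In both cases $q_j'/f_1$ is locally constant near the support of $B_l$. With $\phi_l=(B_l'/f_1)'$, differentiation shows that
\begin{equation}\label{Gdot}
\dot G_{lj}=(q_jB_l'-q_j'B_l)/f_1 ,
\end{equation}
which has compact support in $I_l$.

Let $\psi=(\psi_j)$ be as in the statement. If $\sum_jq_j\psi_j$ vanishes at $t$ and $t'$, then
$$
\sum_jq_j(t')\{\psi_j(t')-\psi_j(t)\}=-\sum_j\{q_j(t')-q_j(t)\}\psi_j(t).
$$
The terms on the left have a common sign. Hence, in the $\ell_1$ norm,
\begin{equation}\label{harnack}
|\psi(t')-\psi(t)|_1\le\Lambda|t'-t|\,|\psi(t)|_1,\qquad \Lambda=\frac{\max_{j,c}|q_j'(c)|}{\min_{j,c}q_j(c)} .
\end{equation}
Monotonicity extends \eqref{harnack} to all $t,t'\in(-1,1)$. Thus $\psi$ is locally Lipschitz, $\psi(t)\ne0$ for every $t$, and $\sum_jq_j\psi_j=0$ everywhere. The continuous function
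$$
\omega=-\sum_jq_j'\psi_j=\sum_{m=1}^Kf_m(\psi_{m+1}-\psi_m)
$$
equals $\sum_jq_j\psi_j'$ almost everywhere, so $\omega\ge0$. By \eqref{Gdot}, $\sum_j\int\psi_j\dot G_{lj}=\int B_l\omega/f_1\ge0$.

Suppose that this integral is zero. If $K=1$, then $\psi_1=\psi_2$ at some point, and both vanish there because $q_1\psi_1+q_2\psi_2=0$. This is a contradiction.

If $K\ge2$, there are $t_m\in I_{lm}$ with $\omega(t_m)=0$. Put $y_m=\psi_{m+1}(t_1)-\psi_m(t_1)$. Since $\Lambda\le1$, \eqref{harnack} gives
$$
\Bigl|y_m+\sum_{m'}y_{m'}\Bigr|\le4\iota|\psi(t_1)|_1,\qquad m=1,\ldots,K .
$$
Summing over $m$ bounds $|\sum_{m'}y_{m'}|$ by $4\iota|\psi(t_1)|_1$, so $|y|_1\le8K\iota|\psi(t_1)|_1$. A convex combination of the $\psi_j(t_1)$ is zero, so also $|\psi(t_1)|_1\le(K+1)|y|_1$. For $\iota<1/\{8K(K+1)\}$ this forces $\psi(t_1)=0$, again a contradiction.
\end{proof}

Fix these choices. For $a\in\re^2$ and $c,t\in[-1,1]$, define
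$$
\gamma_a=\tfrac12+a_1\phi_1+a_2\phi_2,\qquad
G_j(t;a)=\int_{-1}^tq_j\gamma_a,\qquad
\nu_l(c,j)=-\frac{2\dot G_{lj}(c)}{q_j(c)} .
$$
For small $a$, $\gamma_a$ is a density on $[-1,1]$. Moreover $G_j(t;a)=G_j(t;0)$ for $t\notin I_1\cup I_2$.

\subsection{Finitely many covariate distributions suffice}

Let $\mathcal F$ consist of the functions $\pi\in C_c^\infty(\re)$ with values in $[0,1]$ such that
\begin{itemize}
\item $\pi(c+3m)=\pi(c)$ for $|c|\le1$ and $m=0,\ldots,K-1$;
\item $1/4\le\pi\le3/4$ on $[-3/4,3/4]$;
\item near each of the points $-1$ and $1$, $\pi$ is identically $0$ or identically $1$.
\end{itemize}
On $[-1,1]$, the differences of members of $\mathcal F$ include a small multiple of any function in $C_c^\infty(-1,1)$. They also include functions with end values $(1,0)$ and $(0,1)$. They therefore span a dense subspace of $C[-1,1]$. Choose $\pi_1,\pi_2,\ldots$ dense in $\mathcal F$ for the uniform norm on $[-1,1]$, with
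\begin{equation}\label{pi1}
\pi_1'=0\ \text{ on }I_1,\qquad \pi_1'=1\ \text{ on }I_2 .
\end{equation}

\begin{lemma}\label{lem2}
There is an integer $R$ with the following property. For any $n$, consider at most $n$ triples $(c_i,J_i,g_i)\in[-1,1]\times\{1,\ldots,K+1\}\times\re$ with $\sum_i|g_i|=1$. Suppose that
\begin{enumerate}
\item[(a)] $|n^{-1}\#\{i:J_i=j,\ c_i\le t\}-G_j(t;0)|\le1/R$ for all $j$ and $t$;
\item[(b)] $g_i\le g_{i'}$ whenever $J_i=J_{i'}$ and $c_{i'}>c_i+1/R$;
\item[(c)] $|\sum_ig_i\{\pi_k(c_i)-\pi_1(c_i)\}|\le1/R$ for all $k\le R$.
\end{enumerate}
Then $|\sum_ig_i\nu_l(c_i,J_i)|\ge1/R$ for $l=1,2$.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample for every $R$. Let $R\to\infty$ along a subsequence on which the conclusion fails for the same $l$. Put $\psi_j^R(t)=\max\{ng_i:J_i=j,\ c_i\le t\}$, with $\max\emptyset=-\infty$.

By (a) and $\sum|g_i|=1$, any fixed subinterval eventually contains a point $c_i$ with $J_i=j$ and $ng_i=O(1)$. Together with (b), this shows that $\psi_j^R(t)=O(1)$ for each $t\in(-1,1)$. By Helly's selection theorem we may assume that $\psi_j^R$ converges pointwise on $(-1,1)$ to a nondecreasing real function $\psi_j$. By (b),
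\begin{equation}\label{sandwich}
\psi_j^R(c_i-2/R)\le ng_i\le\psi_j^R(c_i)\qquad\text{when }J_i=j .
\end{equation}
Upper and lower Riemann sums, together with (a), now give
\begin{equation}\label{weak}
\sum_{i:J_i=j}g_i\chi(c_i)\to\frac12\int\chi\psi_jq_j\qquad\text{for every }\chi\in C_c(-1,1).
\end{equation}
On the other hand, (c), the density of the span of the $\pi_k-\pi_1$, and $\sum|g_i|=1$ give
\begin{equation}\label{null}
\sum_ig_i\chi(c_i)\to0\qquad\text{for every }\chi\in C[-1,1].
\end{equation}
Hence $\sum_jq_j\psi_j=0$ almost everywhere.

Suppose that every $\psi_j$ is identically zero. By \eqref{sandwich}, $ng_i\ge-o(1)$ uniformly over $c_i\ge-1/2$, and $ng_i\le o(1)$ uniformly over $c_i\le1/2$. For $\chi(c)=\max\{-1,\min(1,2c)\}$ this gives $|g_i|-g_i\chi(c_i)=o(1/n)$ uniformly in $i$. Then $\sum_ig_i\chi(c_i)\to1$, contrary to \eqref{null}.

Thus Lemma~\ref{lem1} applies. By \eqref{weak}, $\sum_ig_i\nu_l(c_i,J_i)\to-\sum_j\int\psi_j\dot G_{lj}\ne0$, which is a contradiction.
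\end{proof}

\subsection{The family of laws}

Fix $R$ as in Lemma~\ref{lem2}. For $s\in\re^R$, let $H_s(y)=y+\sum_{k\le R}s_k\pi_k(y)$. Choose $d\in(0,1]$ so small that, for all $a\in[-d,d]^2$ and $s\in[-2d,2d]^R$,
\begin{equation}\label{d1}
\tfrac14\le\gamma_a\le1,\qquad \tfrac12\le H_s'\le2,\qquad |H_s(y)-y|\le\tfrac14 ,
\end{equation}
and, on $[-1,1]$ and for all $j$ and $l$,
\begin{equation}\label{d2}
\max\Bigl\{|G_j(\cdot\,;a)-G_j(\cdot\,;0)|,\ \
|\nu_l(\cdot,j)|\Bigl|\frac1{2\gamma_a}-1\Bigr|,\ \
|\nu_l(\cdot,j)|\Bigl|\frac{H_s'}{2\gamma_a}-1\Bigr|\Bigr\}\le\frac1{2R}.
\end{equation}

Let $\Theta=\{1,\ldots,R\}\times[-d,d]^2\times[-2d,2d]^R$. For $\theta=(k,a,s)$, the law $P_{\theta,p}$ has $\beta_0=0$, satisfies (C1) and (C3), and has error $H_s(\varepsilon^*)$ with $\varepsilon^*\sim f_*$. For a subject with $\Delta=0$, draw $c$ from $\gamma_a$, let $X$ be Bernoulli with mean $\pi_k(c)$, and set
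$$
\log W_m=H_s(c)+3(m-1)=H_s\{c+3(m-1)\}.
$$
By \eqref{d1}, conditions (C2) and (C4) hold with a constant $M_0$ that is free of $\theta$ and $p$.

The error density $f(y;s)$ is positive and smooth in $(y,s)$, and it equals $f_*(y)$ outside a fixed compact set. Its Fisher informations for $s$ and for location are therefore bounded. If $K=1$, take $f_*$ to be standard normal. For small $d$, every $f(\cdot\,;s)$ is then log-concave and as close to $f_*$ as desired.

It remains to prove \eqref{lower}. From now on, the constants in $\lesssim$ and $O(\cdot)$ depend only on the objects already fixed. Set
$$
\eta=\frac{\kappa_1}{\sqrt{1+np}},\qquad \delta=\frac{\kappa}{\sqrt{1+np}},\qquad \rho=\eta-\delta .
$$
We will first choose $\kappa_1\le d$ small, and then $\kappa\le\kappa_1/2$ small. The hypothesis $p+1/n\le\kappa^2$ gives
\begin{equation}\label{scales}
p\le\kappa^2,\qquad n^{-1/2}\le\delta\le\kappa,\qquad \delta\le\eta/2\le\rho\le\eta\le1 .
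\end{equation}

\subsection{A coupling}

Give a subject the label $J=0$ if $\Delta=1$, and the label $J=j$ if $\Delta=0$ and $T\in(W_{j-1},W_j]$. Let $Y=\log T$ in the first case and $Y=\log W_1$ in the second. The residual interval is the translate by $Y-\beta X$ of a set that depends only on $J$. For fixed labels, the objective function is therefore $D(Y-\beta X)$, where $Y$ and $X$ now denote $n$-vectors. The function $D:\re^n\to\re$ is convex and is invariant under exchanges of coordinates that have the same label.

Draw mutually independent variables
$$
\Delta_i\sim\text{Bernoulli}(p),\quad \varepsilon_i^*\sim f_*,\quad C_i^*\sim\text{Uniform}(-1,1),\quad \xi_i\sim\text{Uniform}(0,1).
$$
When $\Delta_i=1$, put $J_i=0$. Otherwise let $J_i$ record which of the intervals cut out by $C_i^*,\ldots,C_i^*+3(K-1)$ contains $\varepsilon_i^*$, and define $c_i(a)$ by
$$
G_{J_i}\{c_i(a);a\}=G_{J_i}(C_i^*;0).
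$$
Given $\Delta_i=0$, the pair $(c_i(a),J_i)$ has density $q_j(c)\gamma_a(c)$. The labels do not depend on $a$, so one function $D$ serves for all $a$.

The point $c_i(a)$ stays in $I_l$ if $C_i^*\in I_l$, and it equals $C_i^*$ if $C_i^*\notin I_1\cup I_2$. Its first two derivatives in $a$ are uniformly bounded, and
\begin{equation}\label{velocity}
\frac{\partial c_i(a)}{\partial a_l}=\frac{\nu_l\{c_i(a),J_i\}}{2\gamma_a\{c_i(a)\}} .
\end{equation}

Fix $s\in[-d,d]^R$, which we suppress in the notation. For $k\le R$, define vectors in $\re^n$ by
$$
\begin{array}{c|ccc}
 & r_i(a) & x_i^k(a) & w_i^k(a)\\ \hline
J_i\ge1 & H_s\{c_i(a)\} & I[\xi_i\le\pi_k\{c_i(a)\}] & \pi_k\{c_i(a)\}\\
J_i=0 & H_s(\varepsilon_i^*) & I(\xi_i\le1/2) & I(\xi_i\le1/2)
\end{array}
$$
and put $z^k(a)=x^k(a)-w^k(a)$. Coordinates with $J_i=0$ depend on neither $a$ nor $k$, and $z^k(a)$ vanishes on them.

For $\sigma=\pm1$, let $\mathcal S^{k,\sigma}(a)$ be the artificial sample with labels $J_i$ and with
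$$
Y=r(a)+\sigma\eta w^k(a),\qquad X=x^k(a).
$$
Compare it with a sample from $P_{\theta,p}$ at $\theta=(k,a,s+\sigma\eta e_k)$, where $e_k$ is the $k$th unit vector. The censored subjects have the same law in the two samples. The exact subjects contribute a squared Hellinger distance, per observation, of
$$
\frac p2\sum_{x=0}^1\int\bigl\{f^{1/2}(y-\sigma\eta x;s)-f^{1/2}(y;s+\sigma\eta e_k)\bigr\}^2dy\lesssim p\eta^2 ,
$$
by the bounds on Fisher information. Hence
\begin{equation}\label{tv}
\text{the total variation distance between the two samples is }O(\eta\sqrt{np})=O(\kappa_1).
\end{equation}

Call $a$ \emph{typical} if the following hold for all $j\ge1$, $k\le R$, $t\in[-1,1]$ and $t'\ge0$:
\begin{align}
\bigl|\#\{i:J_i=j,\ c_i(a)\le t\}-n(1-p)G_j(t;a)\bigr|&\le A\sqrt n,\label{E1}\\
\Bigl|\sum_{i:J_i=j,\ c_i(a)\le t}z_i^k(a)\Bigr|&\le A\sqrt n,\label{E2}\\
\#\bigl[i:J_i\ge1,\ |\xi_i-\pi_1\{c_i(a)\}|\le t'\bigr]&\le2nt'+A\sqrt n.\label{E3}
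\end{align}
The Dvoretzky--Kiefer--Wolfowitz inequality controls \eqref{E1} and \eqref{E3}. Kolmogorov's maximal inequality, applied conditionally on the labels and the $c_i(a)$, controls \eqref{E2}. We may thus fix $A$, depending only on $K$ and $R$, so that each $a$ is typical with probability at least $3/4$.

For $g\in\re^n$, write $\|g\|=\sum_{i:J_i\ge1}|g_i|$.

\begin{lemma}\label{lem3}
Let $\kappa$ be sufficiently small and let $a$ be typical. Suppose that $g\in\re^n$ satisfies
\begin{equation}\label{mono}
g_i\le g_{i'}\quad\text{whenever }J_i=J_{i'}\ge1\text{ and }c_{i'}(a)>c_i(a)+2\delta .
\end{equation}
Then, for all $k\le R$ and $a'\in[-d,d]^2$,
$$
|g\cdot z^k(a)|\lesssim\delta\|g\|,\qquad |g\cdot z^1(a')|\lesssim(\delta+|a'-a|)\|g\| .
$$
\end{lemma}

\begin{proof}
Write $c_i=c_i(a)$. Fix $\zeta\in(0,1/8)$ so that $\pi_1,\ldots,\pi_R$ take only the values $0$ and $1$ on $\{1-3\zeta\le|c|\le1\}$. All the vectors $z^k(a')$ vanish outside $\mathcal I=\{i:J_i\ge1,\ |c_i|<1-3\zeta\}$.

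Fix a label $j\ge1$ and put $\psi(t)=\max\{g_i:J_i=j,\ c_i\le t\}$. By \eqref{E1} and \eqref{scales}, each of $[-1,-1+\zeta]$ and $[1-\zeta,1]$ contains at least a constant multiple of $n$ points with label $j$. Each therefore contains one with $|g_i|\lesssim\|g\|/n$. By \eqref{mono}, $|\psi|\lesssim\|g\|/n$ on $[-1+2\zeta,1-2\zeta]$, provided $3\delta\le\zeta$. For $i\in\mathcal I$ with label $j$, we also have $\psi(c_i-3\delta)\le g_i\le\psi(c_i)$. In particular,
\begin{equation}\label{sup}
|g_i|\lesssim\|g\|/n\qquad(i\in\mathcal I).
\end{equation}

By \eqref{E1} and $\delta\ge n^{-1/2}$, an interval of length $3\delta$ contains $O(n\delta)$ of the $c_i$. Summing over $i\in\mathcal I$ with label $j$, we obtain
$$
\sum_i|g_i-\psi(c_i)|\le\int_{(-1+2\zeta,\,1-2\zeta]}\#\{i:t\le c_i<t+3\delta\}\,d\psi(t)\lesssim\delta\|g\| .
$$
Summation by parts and \eqref{E2} give $|\sum_i\psi(c_i)z_i^k(a)|\lesssim n^{-1/2}\|g\|\le\delta\|g\|$. Adding over the labels proves the first bound.

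For the second bound, note that $|w_i^1(a')-w_i^1(a)|\lesssim|a'-a|$. Also, $x_i^1(a')\ne x_i^1(a)$ only if $i\in\mathcal I$ and $|\xi_i-\pi_1(c_i)|\lesssim|a'-a|$. By \eqref{E3} there are $O\{n(|a'-a|+\delta)\}$ such indices, and \eqref{sup} bounds the contribution of each.
\end{proof}

\subsection{A covering lemma in the plane}

\begin{lemma}\label{lem4}
Let $L\ge1$ and $0<\delta\le\rho\le1$. Let $\lambda$ be a real Borel function on a Borel set $\mathcal G\subset[-1,1]^2$. Suppose that for each $a\in\mathcal G$ there is $\alpha\in\re^2$ with $1\le|\alpha_1|\le|\alpha|\le L$ such that
\begin{equation}\label{corner}
\alpha\cdot h+\rho|h_2|\le L(\delta\rho+|h|^2)\quad\text{whenever }a+h\in\mathcal G\text{ and }\lambda(a+h)\le\lambda(a).
\end{equation}
Then the area of $\mathcal G$ is at most $A_L\delta/\rho$, where $A_L$ depends only on $L$.
\end{lemma}

\begin{proof}
We may assume that $\delta/\rho\le1/(256L^4)$, since otherwise the claim is trivial. After cutting the square into a number of pieces that depends only on $L$, we may assume that $\mathcal G$ has diameter at most $1/(6L^2)$. By Lusin's theorem, it suffices to treat the case in which $\mathcal G$ is compact and $\lambda$ is continuous.

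To each $a\in\mathcal G$, with its vector $\alpha$, attach the sets
\begin{align*}
\mathcal B(a)&=\{a+h:\ |\alpha\cdot h|<3L\delta\rho,\ |h_2|<4L\delta\},\\
\mathcal T(a)&=\{a+u(\alpha_1,\alpha_2+t)/(2L):\ 1/2\le u\le1,\ |t|\le\rho/2\}.
\end{align*}
The open set $\mathcal B(a)$ has area at most $48L^2\delta^2\rho$. The set $\mathcal T(a)$ has area at least $3\rho/(32L^2)$ and lies within distance $1$ of $a$.

Suppose that $a+h\in\mathcal G\setminus\mathcal B(a)$ and $\lambda(a+h)\le\lambda(a)$. We claim that
\begin{equation}\label{tilt}
\alpha\cdot h+th_2\le L|h|^2-L\delta\rho\qquad(|t|\le\rho/2).
\end{equation}
If $|h_2|\ge4L\delta$, this follows directly from \eqref{corner}. If $|h_2|<4L\delta$, use $|h|\le|\alpha\cdot h|+2L|h_2|$ and $|\alpha\cdot h|\le1/(6L)$ to obtain
$$
L|h|^2\le2L(\alpha\cdot h)^2+8L^3h_2^2\le|\alpha\cdot h|/3+L\delta\rho/2 .
$$
Then \eqref{corner} excludes $\alpha\cdot h\ge3L\delta\rho$. As $a+h\notin\mathcal B(a)$, we must have $\alpha\cdot h\le-3L\delta\rho$, and \eqref{tilt} follows. For every $y\in\mathcal T(a)$, \eqref{tilt} gives
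\begin{equation}\label{dist}
|y-a-h|^2-|y-a|^2=|h|^2-\frac uL(\alpha\cdot h+th_2)\ge\frac{\delta\rho}2 .
\end{equation}

Now choose $a^{(1)},a^{(2)},\ldots$ successively. The point $a^{(m)}$ maximizes $\lambda$ on the compact set $\mathcal G\setminus\bigcup_{m'<m}\mathcal B(a^{(m')})$, as long as that set is nonempty. Fix $y\in\re^2$. Along the indices $m$ with $y\in\mathcal T(a^{(m)})$, the numbers $|y-a^{(m)}|^2$ lie in $[0,1]$. By \eqref{dist} they increase by at least $\delta\rho/2$ at each step. Thus $y$ belongs to at most $3/(\delta\rho)$ of the sets $\mathcal T(a^{(m)})$.

All these sets lie in one square of side $4$. Comparing areas shows that the procedure stops after at most $512L^2/(\delta\rho^2)$ steps. The sets $\mathcal B(a^{(m)})$ then cover $\mathcal G$, and their total area is at most $48\cdot512\,L^4\delta/\rho$.
\end{proof}

\subsection{Completion of the proof}

Call $a\in[-d,d]^2$ \emph{good} if it is typical and $\err(D_n)<\delta$ on each of the $2R$ samples $\mathcal S^{k,\sigma}(a)$, with $\beta_0=0$. By convexity, $\err(D_n)<\delta$ means that the objective at both $\delta$ and $-\delta$ exceeds its minimum over $[-\delta,\delta]$. Goodness is therefore jointly Borel in $a$, $s$ and the underlying random variables.

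In Steps 1--3 we fix $s$ and a realization of these variables, and show that few $a$ are good. Define
\begin{equation}\label{Q}
\begin{split}
Q^{k,\sigma}(a)&=r(a)+\sigma\{\eta w^k(a)-\delta x^k(a)\}\\
&=r(a)+\sigma\{\rho w^k(a)-\delta z^k(a)\}
=r(a)+\sigma\{\rho x^k(a)-\eta z^k(a)\}.
\end{split}
\end{equation}
This is the residual vector of $\mathcal S^{k,\sigma}(a)$ at $\beta=\sigma\delta$. Put $\lambda(a)=\max_{k,\sigma}D\{Q^{k,\sigma}(a)\}$.

\medskip\noindent{\sl Step 1. One subgradient is nearly orthogonal to every $w^k(a)$.}
Let $a$ be good, let $(k_*,\sigma_*)$ attain $\lambda(a)$, and let $g$ be a subgradient of $D$ at $Q^*=Q^{k_*,\sigma_*}(a)$. Exchanging two coordinates $i,i'$ with the same label does not change $D$. The subgradient inequality thus gives $(g_i-g_{i'})(Q^*_{i'}-Q^*_i)\le0$. For censored subjects,
$$
Q_i^*=H_{s+\sigma_*\eta e_{k_*}}\{c_i(a)\}-\sigma_*\delta x_i^{k_*}(a).
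$$
By \eqref{d1}, $c_{i'}(a)>c_i(a)+2\delta$ implies $Q^*_{i'}>Q^*_i$. Hence \eqref{mono} holds and Lemma~\ref{lem3} applies to $g$.

The objective function of $\mathcal S^{k_*,\sigma_*}(a)$ is strictly smaller at some $b\in(-\delta,\delta)$ than at $\sigma_*\delta$. Its residual vector at $b$ is $Q^*+(\sigma_*\delta-b)x^{k_*}(a)$. It follows that $\sigma_*\,g\cdot x^{k_*}(a)<0$. By the last expression in \eqref{Q}, every $Q\in\re^n$ with $D(Q)\le\lambda(a)$ satisfies
\begin{equation}\label{half}
g\cdot\{Q-r(a)\}\le g\cdot\{Q^*-r(a)\}<\eta\,|g\cdot z^{k_*}(a)|\lesssim\delta\eta\|g\| .
\end{equation}
Taking $Q=Q^{k,1}(a)$ and $Q=Q^{k,-1}(a)$ gives
$$
|g\cdot\{\rho w^k(a)-\delta z^k(a)\}|<\eta\,|g\cdot z^{k_*}(a)| .
$$
The inequality is strict, so $\|g\|>0$. Divide $g$ by $\|g\|$, which preserves \eqref{mono} and \eqref{half}. Lemma~\ref{lem3} and \eqref{scales} then give
\begin{equation}\label{flat}
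|g\cdot w^k(a)|\lesssim\delta\qquad(k\le R).
\end{equation}

\medskip\noindent{\sl Step 2. The subgradient responds to both coordinates of $a$.}
Apply Lemma~\ref{lem2} to the triples $(c_i(a),J_i,g_i)$ of the censored subjects. For small $\kappa$, hypothesis (a) follows from \eqref{E1}, \eqref{d2} and \eqref{scales}, and hypothesis (b) follows from \eqref{mono}. Hypothesis (c) follows from \eqref{flat}, because $w^k(a)-w^1(a)$ vanishes on the exact subjects. Thus
$$
\Bigl|\sum_{i:J_i\ge1}g_i\,\nu_l\{c_i(a),J_i\}\Bigr|\ge\frac1R,\qquad l=1,2 .
$$
Put $\tilde\alpha_l=g\cdot\partial r(a)/\partial a_l$ and $\tau_l=g\cdot\partial w^1(a)/\partial a_l$. Only censored subjects contribute to these sums, so they are $O(1)$. Recall that $\nu_l(\cdot,j)$ is supported in $I_l$. Equations \eqref{velocity}, \eqref{pi1} and \eqref{d2} yield
\begin{equation}\label{nondeg}
|\tilde\alpha_1|\ge\frac1{2R},\qquad \tau_1=0,\qquad |\tau_2|\ge\frac1{2R}.
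\end{equation}

\medskip\noindent{\sl Step 3. The good set has small area.}
Let $a'=a+h\in[-d,d]^2$ satisfy $\lambda(a')\le\lambda(a)$. Insert $Q=Q^{1,\sigma}(a')$ in \eqref{half}. By \eqref{flat} and Lemma~\ref{lem3}, for both signs $\sigma$,
$$
g\cdot\{r(a')-r(a)\}+\sigma\rho\,g\cdot\{w^1(a')-w^1(a)\}
\lesssim\delta\eta+\delta\rho+\delta(\delta+|h|)\lesssim\delta\rho+|h|^2 .
$$
The censored coordinates of $r$ and $w^1$ have bounded second derivatives in $a$, and the exact coordinates are constant. Taylor's formula and $\tau_1=0$ therefore give
$$
\tilde\alpha\cdot h+\rho|\tau_2|\,|h_2|\lesssim\delta\rho+|h|^2 .
$$
By \eqref{nondeg}, the hypothesis of Lemma~\ref{lem4} holds on the good set with $\alpha=2R\tilde\alpha$. The constant $L$ does not depend on $n$, $p$, $s$, $\kappa$, $\kappa_1$, $D_n$ or the realization. The good set thus has area $O(\delta/\rho)=O(\kappa/\kappa_1)$. If $\kappa/\kappa_1$ is small enough, it occupies at most one quarter of $[-d,d]^2$.

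\medskip\noindent{\sl Step 4. Averaging.}
Draw $(a,s)$ uniformly from $[-d,d]^2\times[-d,d]^R$, independently of everything else. By Step 3 and Fubini's theorem, $a$ fails to be good with probability at least $3/4$.

Let $\bar P$ denote the left side of \eqref{lower}. The density of $s+\sigma\eta e_k$ is at most $2^R$ times the uniform density on $[-2d,2d]^R$. A union bound over atypicality and the $2R$ artificial samples, together with \eqref{tv}, gives
$$
\frac34\le\frac14+2^{R+1}R\,\bar P+O(\kappa_1).
$$
Choose $\kappa_1$ so that the last term is at most $1/4$. Then $\bar P\ge2^{-R-3}/R$. Finally, choose $\kappa\le2^{-R-3}/R$ small enough for Lemma~\ref{lem3} and Steps 2 and 3. This proves \eqref{lower}. \qed

\section{Proof of Theorem \ref{thm2}}

In this section, constants depend only on $K$ and $M$. Write $b=\beta-\beta_0$, so that $|b|\le3$ on $\be$.

\subsection{The criterion based on exact observations}

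Condition on the numbers $n_0$ and $n_1$ of exact observations in the two arms, and suppose first that both are positive. Up to a term free of $b$, criterion \eqref{exact} equals $\sum|\varepsilon_i-\varepsilon_j-b|$. The sum runs over exact subjects $i$ in arm $1$ and $j$ in arm $0$.

Let $0<t\le1$. If some minimizer has $b>t$, then at least half of these differences exceed $t$. By symmetry and (C2), each does so with probability at most $1/2-t/M^2$. The fraction that do so has variance at most $1/n_0+1/n_1$. Chebyshev's inequality, applied to both tails, gives
$$
P\{\err(D_n^{\rm ex})>t\mid n_0,n_1\}\lesssim t^{-2}\{(1+n_0)^{-1}+(1+n_1)^{-1}\}.
$$
This bound is trivial if $n_0n_1=0$. It extends to all $t>0$ because the error is at most $3$.

Each $n_x$ is binomial with parameters $n$ and $p/2$, so $E(1+n_x)^{-1}\lesssim(1+np)^{-1}$. Integrating the minimum of $1$ and the resulting tail bound proves the first assertion.

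\subsection{The rank correlation criterion}

We follow the method of Sherman (1993). Let $O_i$ denote the variables of subject $i$, with the label $J_i$ defined as in Section S1.4. After division by $n(n-1)$, criterion \eqref{rc} is the U-statistic $\Gamma_n(b)$ with kernel
$$
k_b(O_1,O_2)=I(J_1=1,\ J_2=K+1,\ C_1-bX_1<C_2-bX_2).
$$
Let $\Gamma(b)=E\Gamma_n(b)$ and $S(c)=1-F\{c+3(K-1)\}$. Exchanging the two subjects shows that
$$
\Gamma(b)-\Gamma(0)=(1-p)^2E\bigl[\{F(C_2)S(C_1)-F(C_1)S(C_2)\}\,I\{0<C_2-C_1<b(X_2-X_1)\}\bigr],
$$
where the expectation is conditional on $\Delta_1=\Delta_2=0$. For $C_1<C_2$, the first factor in the expectation is at least $\{F(C_2)-F(C_1)\}S(C_1)\ge0$. By (C2), it is at least $(C_2-C_1)/M^2$ when both points lie in $[-1/2,1/2]$. Condition (C4) now gives
\begin{equation}\label{curv}
\Gamma(b)-\Gamma(0)\gtrsim b^2\qquad(|b|\le3).
\end{equation}

Hoeffding's decomposition reads $\Gamma_n(b)=\Gamma(b)+(\mathbb P_n-P)\ell_b+\Xi_n(b)$. Here $\mathbb P_n$ is the empirical measure, $\ell_b(o)=Ek_b(o,O)+Ek_b(O,o)$, and $\Xi_n$ is the degenerate part. By (C4), $b\mapsto\ell_b(o)$ is Lipschitz with constant $2M$. Hence
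$$
\sup_{|b|\le t}|(\mathbb P_n-P)(\ell_b-\ell_0)|\le\int_{-t}^t|(\mathbb P_n-P)\,\partial_b\ell_b|\,db ,
$$
and the right side has $L^2$ norm $O(tn^{-1/2})$.

For the degenerate part we use the maximal inequality of Nolan and Pollard (1987); see also Sherman (1994). It states that, for second-order kernels that are indicators of a Vapnik--Chervonenkis class of sets, the expected supremum of the degenerate part is $O(1/n)$, with a constant depending only on the dimension of the class. Our sets are intersections of a fixed set with half-planes in $(C_1-C_2,X_1-X_2)$. Thus $E\sup_b|\Xi_n(b)|\lesssim1/n$.

Every minimizer satisfies $\Gamma_n(b)\le\Gamma_n(0)$. By \eqref{curv} and the inequalities of Chebyshev and Markov, a minimizer with $t<|b|\le2t$ exists with probability $O\{1/(nt^2)\}$. Summing over dyadic multiples of $t$ gives $P\{\err(D_n^{\rm rc})>t\}\lesssim1/(nt^2)$. Integration as before proves the second assertion. \qed

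\section{Proof of Corollary \ref{cor}}

Part (i) combines \eqref{lower}, Markov's inequality and Theorem~\ref{thm2}.

For part (ii), the reverse Fatou lemma and \eqref{lower} give
$$
\int\limsup_{n\to\infty}P_{\theta,0}\{\err(D_n)\ge\kappa\}\,d\Pi(\theta)\ge\kappa .
$$
The integrand is at most $1$, so it is positive on a set of measure at least $\kappa$.

For part (iii), recall that $\beta_0=0$ in the family, and choose a minimizer of largest absolute value. Then $n^{1/2}\err(D_n)$ converges in distribution to $|\sigma_\theta Z|$, where $Z\sim N(0,1)$. Dominated convergence in \eqref{lower} and Chebyshev's inequality give
$$
\kappa\le\int P(|\sigma_\theta Z|\ge\kappa p^{-1/2})\,d\Pi(\theta)\le\frac p{\kappa^2}\int\sigma_\theta^2\,d\Pi(\theta),
$$
as required. \qed

\section*{References}
{\small
\begin{description}
\item[]Abrevaya, J. (1999). Rank regression for current-status data: asymptotic normality. {\it Statistics \& Probability Letters} 43, 275--287.
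\item[]Chang, Y., Park, J. Y. and Yan, G. (2025). Slope consistency of quasi-maximum likelihood estimator for binary choice models. arXiv:2505.02327.
\item[]Choi, T., Choi, S. and Bandyopadhyay, D. (2025). Rank-based inference for the accelerated failure time model with partially interval-censored data. arXiv:2503.11268.
\item[]de Finetti, B. (1949). Sulle stratificazioni convesse. {\it Annali di Matematica Pura ed Applicata} 30, 173--183.
\item[]Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
\item[]Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. {\it The Annals of Statistics} 22, 732--746.
\item[]Gao, F., Zeng, D. and Lin, D. Y. (2017). Semiparametric estimation of the accelerated failure time model with partly interval-censored data. {\it Biometrics} 73, 1161--1168.
\item[]Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. {\it The Annals of Statistics} 46, 1415--1444.
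\item[]Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. {\it Journal of Econometrics} 35, 303--316.
\item[]Hodges, J. L. and Lehmann, E. L. (1963). Estimates of location based on rank tests. {\it The Annals of Mathematical Statistics} 34, 598--611.
\item[]Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. {\it The Annals of Mathematical Statistics} 43, 1449--1458.
\item[]Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. {\it Biometrika} 90, 341--353.
\item[]Kannai, Y. (1977). Concavifiability and constructions of concave utility functions. {\it Journal of Mathematical Economics} 4, 1--56.
\item[]Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it The Annals of Statistics} 17, 1009--1052.
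\item[]Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). {\it Inequalities: Theory of Majorization and Its Applications}, 2nd ed. New York: Springer.
\item[]Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. {\it The Annals of Statistics} 15, 780--799.
\item[]Ruud, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. {\it Econometrica} 51, 225--228.
\item[]Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with right-censored data. arXiv:2601.06685.
\item[]Seon, S., Bandyopadhyay, D., Park, S., Kim, D. and Choi, T. (2026). Censored broken adaptive ridge rank regression via induced smoothing. arXiv:2606.31094.
\item[]Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. {\it Econometrica} 61, 123--137.
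\item[]Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. {\it The Annals of Statistics} 22, 439--459.
\end{description}
}

\end{document}
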